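# A Cubic Law for Error Feedback with Unbiased Compressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback (EF) is usually analyzed for contractive compressors. An unbiased compressor with large variance is not contractive, and enters this theory only after a rescaling that makes it biased. We ask what EF does when the compressor is left unbiased. Random and variance-optimal sparsification are then unstable unless they keep more than half of the coordinates. In contrast, the induced compressor, which Horváth and Richtárik proposed as a replacement for EF, can be stable inside EF at any compression ratio $\rho$. We also determine the price of unbiasedness. If a sparsifier satisfies $\mathrm E\,\mathcal C(x)=x/\tau$, the least possible amplification of the squared error is $\Theta(\rho^3/\tau)$ for $1\le\tau\le\rho$. Unbiased sparsifiers therefore pay $\rho^3$ where Top-$K$ pays $\rho^2$. Choosing $\tau$ optimally on $n$ nodes reduces the factor $\rho$ multiplying the condition number in the complexity of plain EF to $1+\rho/n^{1/3}$.

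## 1 Introduction

Suppose that $n$ nodes cooperate to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),$$

where node $i$ can compute stochastic gradients of the differentiable function $f_i$. To save communication, each message passes through a randomized compressor $\mathcal C$. When messages have $K$ nonzero entries, we write $\rho=d/K$.

**Unbiased Compression and Error Feedback.** Compression error can be handled by making it zero in expectation, or by storing it and adding it to the next message. The second approach is EF (Seide et al., 2014; Stich et al., 2018). Horváth and Richtárik (2021) argue against combining the two. They compare upper bounds and report experiments in which EF harms TernGrad and destabilizes unbiased sparsifiers. They recommend dropping EF in favor of an unbiased *induced compressor*.

The EF bound in that comparison, however, applies to an unbiased compressor only after rescaling (Karimireddy et al., 2019; Beznosikov et al., 2020). Other analyses damp the stored error (Wu et al., 2018; Abdi and Fekri, 2020) or assume an absolute bound on the compression error (Tang et al., 2019; Sahu et al., 2021). The recent tight theory of Berg Thomsen et al. (2026) also assumes contraction. To our knowledge, the following question has not been studied.

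> Can an aggressive unbiased compressor be used inside EF as it is, and how well can the best one perform?

**Contributions.** We measure a compressor by its *gain*, the worst-case ratio of total squared error to total squared input.

- **Standard Compressors.** Rand-$K$ and the variance-optimal sparsifier have finite gain exactly when $K>d/2$. TernGrad has gain $\Theta(d^3)$.
- **Stability without Contraction.** Every unbiased compressor becomes stable when it is induced by the greedy compressor of its own message format. For Top-$a$ with Rand-$b$ and a fixed noninteger ratio $b/a$, the exponent of $\rho$ in the gain is $2\lceil b/a\rceil+1$.
- **Cubic Law.** The optimal gain of a sparsifier with mean $x/\tau$ is $\Theta(\rho^3/\tau)$. We prove matching bounds on the resulting optimization error, and a cubic lower bound for unbiased compression under a bit budget.
- **Better Rate for Plain EF.** A suitable $\tau$ improves the known term $\rho L/\mu$ in the complexity of EF to $\rho+(1+\rho/n^{1/3})L/\mu$. Only the compressor changes.

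Proofs are in the Appendix. Unless stated otherwise, $c,C>0$ are absolute constants.

## 2 Variance Does Not Decide Whether Error Feedback Is Stable

**Compressors and Their Gain.** We write $\mathcal C\in\mathbb U(\delta)$ if $\mathrm E\,\mathcal C(x)=x$ and $\mathrm E\|\mathcal C(x)\|^2\le\delta\|x\|^2$ for all $x$. We call $\mathcal C$ *contractive* if $\mathrm E\|x-\mathcal C(x)\|^2\le(1-\alpha)\|x\|^2$ for some $\alpha\in(0,1]$. Each call uses fresh randomness, and all inputs and outputs are square integrable.

**Algorithm (EF).** Start from $x^0$ and $e_i^0=0$, and iterate

$$u_i^k=e_i^k+\eta g_i^k,\qquad e_i^{k+1}=u_i^k-\mathcal C(u_i^k),\qquad x^{k+1}=x^k-\frac1n\sum_{i=1}^n\mathcal C(u_i^k).$$

**Definition 1 (Gain).** Consider the recursion $e^0=0$, $u^k=e^k+v^k$, $e^{k+1}=u^k-\mathcal C(u^k)$, where the inputs $v^k$ may be random and depend on the past. The gain $\Gamma(\mathcal C)$ is the least $\Gamma\in[0,\infty]$ such that

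$$\sum_{k<T}\mathrm E\|e^{k+1}\|^2\le\Gamma\sum_{k<T}\mathrm E\|v^k\|^2$$

for all $T$ and all inputs. We call $\mathcal C$ *stable* if its gain is finite.

The left side is the total error studied by Sahu et al. (2021). A contractive compressor has gain at most $4/\alpha^2$, so Top-$K$ has gain at most $4\rho^2$.

**Assumption 1.** For some $\mu>0$, a minimizer $x^\star$ with value $f^\star$, and all $x$,
$$f^\star\ge f(x)+\langle\nabla f(x),x^\star-x\rangle+\tfrac\mu2\|x-x^\star\|^2.$$

**Assumption 2.** The function $f$ is $L$-smooth, and $\frac1n\sum_i\|\nabla f_i(x)\|^2\le2L(f(x)-f^\star)+D$ for all $x$.

**Assumption 3.** Given the past, the $g_i^k$ are independent across nodes, with mean $\nabla f_i(x^k)$ and variance at most $\sigma^2$.

For $L$-smooth $f_i$ that are bounded below, one may take $D=\frac{2L}n\sum_i(f_i(x^\star)-\inf f_i)$. Write $F_k=\mathrm Ef(x^k)-f^\star$ and $R_0=\|x^0-x^\star\|^2$. Stability is enough for convergence.

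**Theorem 1.** *Let Assumptions 1–3 hold, and let $\mathcal C$ be unbiased with gain $\Gamma<\infty$. If $\eta\le1/\big(5L(1+\sqrt{\Gamma/n})\big)$, then*

$$\frac1T\sum_{k<T}F_k\le\frac{4R_0}{\eta T}+\frac{4\eta\sigma^2}n+\frac{12L\eta^2\Gamma(D+\sigma^2)}n.$$

**Unbiased Sparsifiers.** Rand-$K$ keeps a uniformly random set of $K$ coordinates and multiplies them by $d/K$. The sparsifier GS-$K$ of Wangni et al. (2018) keeps coordinate $j$ with probability $p_j=\min\{1,|x_j|/\theta\}$ and divides it by $p_j$. The threshold $\theta=\theta(x)$ is chosen so that $\sum_jp_j=K$, and these probabilities minimize the variance for that budget. If $x$ has at most $K$ nonzeros, it is sent exactly and $\theta(x)=0$. We allow any dependence between the selections.

**Theorem 2.** *Each of Rand-$K$ and GS-$K$ is stable if and only if $K>d/2$. Moreover:*

1. *For Rand-$K$, under Assumptions 1–3 with convex $f_i$, every $\eta>0$ and $k\ge1$ give*
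$$\mathrm E\|x^k-x^\star\|^2\ge(\rho-1)^k\,\frac{\eta^2}{n^2}\sum_i\mathrm E\|g_i^0\|^2.$$
2. *For GS-$K$, one input with $\|v^0\|_1^2>2K\|v^0\|^2$, followed by zero inputs, gives $\mathrm E\|e^k\|^2\to\infty$.*

The first statement is elementary, and shows that a smaller stepsize cannot repair Rand-$K$. The second is less evident, because GS-$K$ removes large errors exactly. Its proof uses a quantity that never decreases along any sample path.

**TernGrad.** This compressor (Wen et al., 2017) independently replaces $x_j$ by $\|x\|_\infty\operatorname{sign}x_j$ with probability $|x_j|/\|x\|_\infty$, and by zero otherwise.

**Theorem 3.** *For $d\ge12$, the gain of TernGrad lies between $d^3/1728$ and $4d^3$.*

TernGrad has variance parameter of order $\sqrt d$ and is stable, whereas Rand-$(d/2)$ has parameter $2$ and is not.

## 3 Induced Compressor: Stability without Contraction

Given $\mathcal C_1$ and an unbiased $\mathcal C_2$, Horváth and Richtárik (2021) define the unbiased compressor

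$$\mathcal C(x)=\mathcal C_1(x)+\mathcal C_2\big(x-\mathcal C_1(x)\big).\tag{1}$$

**Theorem 4.** *Let $\mathcal R\subseteq\mathbb R^d$ be closed and invariant under multiplication by real scalars. Let $\mathcal C_2\in\mathbb U(\delta)$ take values in $\mathcal R$, and let $\mathcal C_1(x)$ be a point of $\mathcal R$ nearest to $x$. Then (1) has gain at most $16\delta^3$.*

The theorem covers sparse vectors, low-rank matrices and scaled ternary vectors. The error left by $\mathcal C_2$ may be much larger than its input. Its large part, however, is a multiple of the message just sent. That part lies in $\mathcal R$, so $\mathcal C_1$ can remove it in the next round.

**Splitting the Budget.** Let $\mathcal C_{a,b}$ be (1) with Top-$a$ and Rand-$b$. Theorem 4 applies when $b\le a$. For larger $b$, the gain rises in discrete steps.

**Theorem 5.** *Fix an integer $m\ge1$ and $\epsilon\in(0,1/2)$. There is $C=C(m,\epsilon)$ such that, if*
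$$m-1+\epsilon\le b/a\le m-\epsilon,\qquad \delta:=d/b\ge C,\qquad a\ge C\ln\delta,$$
*then*
$$C^{-1}\delta^{2m+1}\le\Gamma(\mathcal C_{a,b})\le C\delta^{2m+1}.$$
*A constant input suffices for the lower bound.*

For example, giving Top-$a$ a share of 50%, 40% or 30% of the budget yields gain of order $\rho^3$, $\rho^5$ or $\rho^7$. All three compressors have variance parameter $\Theta(\rho)$.

## 4 The Cubic Law: Trading Lag for Gain

**Definition 2 (Lag).** A compressor has *lag* $\tau\ge1$ if $\mathrm E\,\mathcal C(x)=x/\tau$ for all $x$.

Unbiased compressors have lag one. A $K$-sparse compressor with lag $\tau$ satisfies $\mathrm E\|\mathcal C(\mathbf 1)\|^2\ge\rho d/\tau^2$ by Cauchy–Schwarz, so it can be contractive only if $\tau>\rho/2$. The induced compressor gives access to all smaller lags.

Let $2\le K\le d$, and let $\tau\in[1,\rho]$ be an integer. Split the coordinates into $\tau$ blocks whose sizes differ by at most one. The compressor $\mathcal C^\tau$ picks one block uniformly, applies $\mathcal C_{b,b}$ within it with $b=\lfloor K/2\rfloor$, and outputs zero elsewhere. It has lag $\tau$ and at most $K$ nonzeros.

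**Theorem 6 (Upper bound).** *We have $\Gamma(\mathcal C^\tau)\le C\rho^3/\tau$. Under Assumptions 1–3, if*

$$\eta\le c\min\left\{\frac1{\mu\rho},\ \frac1{L\big(\tau+\sqrt{\rho^3/(\tau n)}\big)}\right\},$$

*then EF with $\mathcal C^\tau$ satisfies*

$$\mathrm Ef(\bar x^T)-f^\star\le\frac{4R_0}\eta e^{-\mu\eta T/2}+\frac{4\eta\sigma^2}n+CL\eta^2\frac{\rho^3}{\tau n}\Big(D+\frac{\sigma^2}\rho\Big).\tag{2}$$

*Here $\bar x^T=x^k$, $k<T$, with probability proportional to $(1-\mu\eta/2)^{-k}$. With uniform probabilities, the first term becomes $4R_0/(\eta T)$.*

Neither the gain nor the last term of (2) can be improved.

**Theorem 7 (Lower bound).** *Let $\mathcal C$ have lag $\tau$ and at most $K$ nonzeros in expectation on every input, where $\rho=d/K\ge16$. Then*
$$\Gamma(\mathcal C)\ge c\rho^3/\tau.$$
*For every even $n$, $L>0$ and $D,\sigma\ge0$, there is a quadratic problem satisfying Assumptions 1–3 on which, for every such $\mathcal C$ and every $\eta>0$,*

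$$\limsup_{T\to\infty}\frac1T\sum_{k<T}F_k\ge c\min\Big\{L\eta^2\frac{\rho^3}{\tau n},\ \frac1L\Big\}\Big(D+\frac{\sigma^2}\rho\Big).$$

**The Price of Unbiasedness.** Compare $\tau=1$ with $\tau=\lfloor\rho\rfloor$. At small stepsizes, the compression term of every unbiased sparsifier is worse by a factor of order $\rho$ than that of a biased one with the same budget. This gives a precise form to the warning of Horváth and Richtárik. No such worst-case gap exists for a single message, where Top-$K$ and Rand-$K$ both have parameter $\rho$.

**Benefits of a Short Lag.** Take $\tau=\max\{1,\lfloor\rho/n^{1/3}\rfloor\}$, so that $\rho^3/(\tau n)\le2\rho^2/n^{2/3}$. Take the largest admissible $\eta$ for which the last two terms of (2) are each at most $\varepsilon/3$. EF then reaches accuracy $\varepsilon$ in

$$\tilde O\left(\rho+\frac L\mu\Big(1+\frac\rho{n^{1/3}}\Big)+\frac{\sigma^2}{n\mu\varepsilon}+\frac{\sqrt{L(\rho^2D+\rho\sigma^2)}}{n^{1/3}\mu\sqrt\varepsilon}\right)\tag{3}$$

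rounds. The known bound for EF with a general contractive compressor has the form (3) without the two factors $n^{1/3}$ (Stich, 2020; Gorbunov et al., 2020). Qian et al. (2021) exploit a linear mean to average errors across nodes, an idea we also use. Their compressors are contractive, and the term $\rho L/\mu$ remains. Compressed SGD without EF has a better linear term, but its bound contains $\rho(D+\sigma^2)/(n\mu\varepsilon)$ (Horváth and Richtárik, 2021).

These comparisons concern plain EF. Methods that learn gradient shifts remove $D$ and can be faster (Mishchenko et al., 2019; Condat et al., 2022; He et al., 2023).

## 5 Extension to Bit Budgets

For one unit vector, biased and unbiased compression with parameter $\delta$ both need about $d/\delta$ bits (Zhu et al., 2023). Inside EF, the cubic lower bound persists for any encoding.

**Theorem 8.** *Let $\mathcal C$ be unbiased, and feed the recursion of Definition 1 a constant input drawn uniformly from $\{\pm1\}^d$. Suppose each output can be decoded from fresh shared randomness and a prefix-free message of expected length at most $B$ bits. If $d/B\ge C$, then $\Gamma(\mathcal C)\ge c(d/B)^3$.*

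## 6 Conclusion

Aggressive unbiased compression is compatible with EF. Its optimal gain is cubic in the compression ratio, and the induced compressor attains it. An intermediate lag lets the stepsize of plain EF grow with the number of nodes.

The lower bounds in Theorems 2(2), 3, 5 and 8 concern the error recursion, while Theorems 2(1) and 7 also bound the optimization error. Theorem 5 leaves open integer ratios $b/a\ge2$ and very small $a$. Theorem 7 does not cover compressors with a nonlinear mean. We have not optimized constants or run experiments.

## References

- Abdi, Fekri (2020). Quantized compressive sampling of stochastic gradients for efficient communication in distributed deep learning. AAAI.
- Berg Thomsen, Taylor, Dieuleveut (2026). A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.
- Beznosikov, Horváth, Richtárik, Safaryan (2020). On biased compression for distributed learning. arXiv:2002.12410.
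- Condat, Yi, Richtárik (2022). EF-BV: A unified theory of error feedback and variance reduction mechanisms for biased and unbiased compression in distributed optimization. NeurIPS.
- Gorbunov, Kovalev, Makarenko, Richtárik (2020). Linearly converging error compensated SGD. NeurIPS.
- He, Huang, Yuan (2023). Unbiased compression saves communication in distributed optimization: when and how much? arXiv:2305.16297.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. JASA.
- Horváth, Richtárik (2021). A better alternative to error feedback for communication-efficient distributed learning. ICLR.
- Karimireddy, Rebjock, Stich, Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. ICML.
- Mishchenko, Gorbunov, Takáč, Richtárik (2019). Distributed learning with compressed gradient differences. arXiv:1901.09269.
- Qian, Dong, Richtárik, Zhang (2021). Error compensated loopless SVRG, Quartz, and SDCA for distributed optimization. arXiv:2109.10049.
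- Russo, Zou (2016). Controlling bias in adaptive data analysis using information theory. AISTATS.
- Sahu et al. (2021). Rethinking gradient sparsification as total error minimization. arXiv:2108.00951.
- Seide et al. (2014). 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech.
- Stich (2020). On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388.
- Stich, Cordonnier, Jaggi (2018). Sparsified SGD with memory. NeurIPS.
- Stich, Karimireddy (2019). The error-feedback framework. arXiv:1909.05350.
- Tang et al. (2019). DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression. ICML.
- Wangni, Wang, Liu, Zhang (2018). Gradient sparsification for communication-efficient distributed optimization. NeurIPS.
- Wen et al. (2017). TernGrad: Ternary gradients to reduce communication in distributed deep learning. NeurIPS.
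- Wu, Huang, Huang, Zhang (2018). Error compensated quantized SGD and its applications to large-scale distributed optimization. ICML.
- Zhu, Ghosh, Mazumdar (2023). Optimal compression of unit norm vectors in the high distortion regime. arXiv:2307.07941.

# Appendix

## A Proofs

For nonnegative sequences with $y_{-1}=0$, Young's convolution inequality and $1-\sqrt{1-\alpha}\ge\alpha/2$ give

$$y_k\le\sqrt{1-\alpha}\,y_{k-1}+z_k\ \text{ for all }k\quad\Longrightarrow\quad\sum_{k<T}y_k^2\le\frac4{\alpha^2}\sum_{k<T}z_k^2.\tag{4}$$

### A.1 Proof of Theorem 1

We follow the virtual iterate argument of Stich and Karimireddy (2019). Bars denote averages over nodes. The point $\tilde x^k=x^k-\bar e^k$ satisfies $\tilde x^{k+1}=\tilde x^k-\eta\bar g^k$. Put $R_k=\mathrm E\|\tilde x^k-x^\star\|^2$ and $Q_k=\mathrm E\|\bar e^k\|^2$.

Assumptions 1–2 imply $\|\nabla f\|^2\le2L(f-f^\star)$ and $\mu\le L$. We have

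$$\begin{aligned}
-2\mathrm E\langle\nabla f(x^k),x^k-x^\star\rangle&\le-2F_k-\tfrac\mu2R_k+\mu Q_k,\\
2\mathrm E\langle\nabla f(x^k),\bar e^k\rangle&\le F_k+2LQ_k,\\
\mathrm E\|\bar g^k\|^2&\le2LF_k+\sigma^2/n.
\end{aligned}$$

For $\eta\le1/(4L)$, expanding the square therefore gives

$$R_{k+1}\le(1-\mu\eta/2)R_k-\tfrac\eta2F_k+\eta^2\sigma^2/n+3L\eta Q_k.$$

Take either $w_k=1$ or $w_k=(1-\mu\eta/2)^{-k-1}$. Set $W=\sum_{k<T}w_k$ and $\langle X\rangle=W^{-1}\sum_{k<T}w_kX_k$. Telescoping gives, for any compressor,

$$\tfrac12\langle F\rangle\le\frac{R_0}{\eta W}+\frac{\eta\sigma^2}n+3L\langle Q\rangle.\tag{5}$$

For an unbiased compressor, the errors of different nodes are conditionally independent and centered. Hence $Q_k=n^{-2}\sum_i\mathrm E\|e_i^k\|^2$. With $w_k=1$, Definition 1 yields
$$\langle Q\rangle\le\frac{\Gamma\eta^2}n\big(2L\langle F\rangle+D+\sigma^2\big).$$
Substitute this into (5) and use $6L^2\eta^2\Gamma/n\le1/4$. ∎

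### A.2 Proof of Theorem 2

Rand-$K$ has variance exactly $(\rho-1)\|x\|^2$, and GS-$K$ has no more. Both are thus contractive if $K>d/2$. If $K=d/2$, the single input $\mathbf 1$ leaves $|e_j^k|=1$ forever under either compressor. If $K<d/2$, that input makes the error of Rand-$K$ grow geometrically, and statement 2 applies to GS-$K$. It remains to prove the two numbered statements.

**Rand-$K$.** The point $x^k-e_i^k/n$ does not depend on node $i$'s compression call in round $k-1$, and $e_i^k$ is centered with respect to that call. By convexity,

$$\mathrm E\langle e_i^k,g_i^k\rangle=\mathrm E\big\langle e_i^k,\nabla f_i(x^k)-\nabla f_i(x^k-e_i^k/n)\big\rangle\ge0.$$

Thus $\mathrm E\|e_i^{k+1}\|^2\ge(\rho-1)\mathrm E\|e_i^k\|^2$, starting from $\mathrm E\|e_i^1\|^2=(\rho-1)\eta^2\mathrm E\|g_i^0\|^2$. Finally, $\mathrm E\|x^k-x^\star\|^2=R_k+Q_k\ge n^{-2}\sum_i\mathrm E\|e_i^k\|^2$.

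**GS-$K$.** For a vector $x$, put $\theta=\theta(x)$ and $y_j=\min\{|x_j|,\theta\}$. Then $\sum_jy_j=K\theta$, and at most $K$ entries of $x$ exceed $\theta$ in modulus. Define

$$\Psi(x)=\frac K2\theta^2-\sum_jy_j^2.$$

With $t=\sum_j(|x_j|-\theta)_+$, we have $\|x\|_1=K\theta+t$ and $\|x\|^2\ge\sum_jy_j^2+2\theta t+t^2/K$. Therefore $\Psi(x)\ge\|x\|_1^2/(2K)-\|x\|^2$, and so $\Psi(v^0)>0$.

Suppose $\Psi(x)>0$, which forces $\theta>0$. Let $x'=x-\mathcal C(x)$, with associated $\theta'$ and $y'$. The modulus $z_j=|x_j'|$ equals $\theta-y_j$ with probability $y_j/\theta$, and $y_j$ otherwise. The function $h(s)=s(\theta-s)$ takes the same value in both cases. Hence

$$\sum_jh(z_j)=\Psi(x)+\frac K2\theta^2,\qquad\sum_jh(y_j')=\Psi(x')+K\theta\theta'-\frac K2\theta'^2.$$

These sums differ only at the at most $K$ indices with $\theta'<z_j\le\theta$. At each such index,
$$h(z_j)-h(\theta')\le(z_j-\theta')(\theta-z_j)\le(\theta-\theta')^2/4.$$
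Subtracting shows that, for every outcome,

$$\Psi(x')\ge\Psi(x)+\frac K4(\theta'-\theta)^2.\tag{6}$$

Next, $\sum_jz_j=K\theta'+\sum_j(z_j-\theta')_+\le K\max\{\theta,\theta'\}$, while
$$\mathrm E\sum_jz_j=\sum_j2y_j(1-y_j/\theta)=K\theta+2\Psi(x)/\theta.$$
Thus $\mathrm E(\theta'-\theta)_+\ge2\Psi(x)/(K\theta)$. By (6) and Jensen's inequality,

$$\mathrm E\Psi(x')\ge\Psi(x)+\frac{\Psi(x)^2}{K\theta^2}.\tag{7}$$

Let $\Psi_k,\theta_k$ correspond to $u^k$. By (6), $\Psi_k\ge\Psi_0>0$. Cauchy–Schwarz and (6) give
$$\theta_k^2\le(k+1)\Big(\theta_0^2+\sum_{l<k}(\theta_{l+1}-\theta_l)^2\Big)\le(k+1)A\Psi_k,\qquad A=\frac{\theta_0^2}{\Psi_0}+\frac4K.$$
Now (7) gives $\mathrm E\Psi_{k+1}\ge\big(1+\frac1{KA(k+1)}\big)\mathrm E\Psi_k$, so $\mathrm E\Psi_k\to\infty$. For $k\ge1$, we have $\|e^k\|^2=\|u^k\|^2\ge(K\theta_k)^2/d\ge2K\Psi_k/d$. ∎

### A.3 Proof of Theorem 3

If $\|x\|_\infty=1$, an entry of modulus $t$ leaves an error of modulus $1-t$ with probability $t$, and of modulus $t$ otherwise.

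**Upper bound.** For $s\in[1/2,1]$, each error exceeds $s$ in modulus with probability at most $1-s$. A maximal entry leaves no error. By independence,

$$1-\mathrm E\|x-\mathcal C(x)\|_\infty^2\ge\int_{1/2}^12s\cdot s^{d-1}\,ds=\frac{2(1-2^{-d-1})}{d+1}\ge\frac1d.$$

By homogeneity, (4) applies to $y_k=(\mathrm E\|e^{k+1}\|_\infty^2)^{1/2}$ with $\alpha=1/d$. The inequalities $\|v\|_\infty\le\|v\|$ and $\|e\|^2\le d\|e\|_\infty^2$ give $\Gamma\le4d^3$.

**Lower bound.** Let $N=\lceil d/2\rceil$. We choose inputs that keep $u^k$ in the following form.

- One entry has modulus $1$.
- For each label $j=6,\dots,N$, one entry has modulus $3/j$ or $1-3/j$.
- The remaining entries, at least $d/2$ of them, have modulus $1/2$.

Compression zeroes the first entry and preserves the other two conditions. In particular, $\|e^{k+1}\|^2\ge d/8$.

Let $J$ be the largest label whose error has modulus $1-3/J$; label $6$ always qualifies. The next input raises that entry to modulus $1$. It also sets the zeroed entry to $3/J$, and this entry takes over label $J$. The form is restored, and $\|v^{k+1}\|^2=18/J^2$.

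For integers $6\le t\le N$,
$$\Pr(J\le t)=\prod_{j=t+1}^N(1-3/j)\le(t/N)^3.$$
Hence $\mathrm E(N/J)^2\le\int_0^1s^{-2/3}ds=3$, and $\mathrm E\|v^{k+1}\|^2\le216/d^2$. Letting $T\to\infty$ gives $\Gamma\ge d^3/1728$. ∎

### A.4 Proof of Theorem 4

We prove a block version for later use. Suppose there are $\tau$ blocks, each with a compressor as in Theorem 4, and one uniformly chosen block is compressed per round. We show that the gain is at most $16\tau^2\delta^3$.

We maintain a decomposition $e^k=s^k+z^k$, with $s^0=z^0=0$, in which every block of $z^k$ lies in its set $\mathcal R$. On an unchosen block, set $s^{k+1}=s^k+v^k$ and $z^{k+1}=z^k$. On the chosen block, put $r=u^k-\mathcal C_1(u^k)$ and

$$s^{k+1}=r-\mathcal C_2(r)/\delta,\qquad z^{k+1}=-(1-1/\delta)\,\mathcal C_2(r).$$

On this block $z^k\in\mathcal R$, so the nearest point property gives $\|r\|\le\|u^k-z^k\|=\|s^k+v^k\|$. Also, $\mathcal C_2\in\mathbb U(\delta)$ implies $\mathrm E\|r-\mathcal C_2(r)/\delta\|^2\le(1-1/\delta)\|r\|^2$.

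Write $q=\tau\delta$, $U_k=\mathrm E\|s^k+v^k\|^2$ and $Z_k=\mathrm E\|z^k\|^2$. Summing over blocks gives

$$\mathrm E\|s^{k+1}\|^2\le\Big(1-\frac1q\Big)U_k,\qquad Z_{k+1}\le\Big(1-\frac1\tau\Big)Z_k+\frac\delta\tau U_k.\tag{8}$$

The first inequality, Minkowski's inequality and (4) give $\sum_{k<T}U_k\le4q^2\sum_{k<T}\mathrm E\|v^k\|^2$. The second gives $\sum_{k<T}Z_{k+1}\le\delta\sum_{k<T}U_k$. Therefore
$$\sum_{k<T}\mathrm E\|e^{k+1}\|^2\le(2+2\delta)\sum_{k<T}U_k\le16\tau^2\delta^3\sum_{k<T}\mathrm E\|v^k\|^2.$$

We record one more estimate. On the chosen block, the message has second moment at most $\|u^k\|^2+(\delta-1)\|r\|^2$. Hence

$$\mathrm E\|\mathcal C(u^k)\|^2\le\frac2\tau(\delta U_k+Z_k).\tag{9}$$

∎

### A.5 Proof of Theorem 5

Let $r^k$ be $u^k$ with its top $a$ entries zeroed, and put $\Lambda=\delta-1$. The error $e^{k+1}$ is obtained by multiplying the $b$ sampled entries of $r^k$ by $-\Lambda$.

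**Upper bound.** Fix class sizes $d_1,\dots,d_m$ that sum to $d$ and differ by at most one. For large $\delta$, each is at least $a$. Define

$$V(x)=\min_{A_1,\dots,A_m}\ \sum_{l=1}^m(2\delta^2)^{l-1}\sum_{j\in A_l}x_j^2,$$

where the minimum is over partitions with $|A_l|=d_l$. The function $V$ is permutation invariant and nondecreasing in each $|x_j|$. Consequently, zeroing the top $a$ entries minimizes $V$ among all ways of zeroing at most $a$ entries.

Take an optimal partition for $r^k$. Say that *overflow* occurs if some class contains more than $a$ sampled coordinates. We construct a new partition and a set of entries to zero.

- Without overflow, choose $B_l\subseteq A_l$ of size $a$ containing its sampled coordinates. Move $B_l$ to class $l-1$ for $l\ge2$. Zero the entries in $B_1$ and move them to class $m$.
- With overflow, keep the partition and zero nothing.

Let $V'$ be the resulting weighted sum for $e^{k+1}$. Terms of unsampled coordinates do not increase. A sampled term is multiplied by at most $1/2$ without overflow, and by at most $\delta^2$ with overflow.

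Condition on a given coordinate being sampled. The number of other sampled coordinates in any class has mean at most $b/m+1\le a-\epsilon a/m+1$. Overflow requires one of these counts to reach $a$. By Hoeffding (1963), a count from at most $b$ draws without replacement exceeds its mean by $t$ with probability at most $e^{-2t^2/b}$. For large $C$, the conditional overflow probability is therefore at most
$$m\exp\big(-\epsilon^2a/(2m^3)\big)\le1/(4\delta^2).$$

Each coordinate is sampled with probability $1/\delta$, so $\mathrm EV'\le(1-\frac1{4\delta})\mathrm EV(r^k)$. The minimizing property of Top-$a$ and the triangle inequality for the new partition give

$$\sqrt{V(r^{k+1})}\le\sqrt{V'}+(2\delta^2)^{(m-1)/2}\|v^{k+1}\|.$$

For $r^0$, this holds with $V'=0$. Apply (4), and use $\mathrm E\|e^{k+1}\|^2\le\delta\,\mathrm EV(r^k)$, to obtain $\Gamma\le2^{m+5}\delta^{2m+1}$.

**Lower bound.** Use $v^k=\mathbf 1$ for $T$ rounds, and put $\gamma=\epsilon/(8(m+1))$. A coordinate is *reset* when Top-$a$ selects it. It is *hit* when it is sampled but not reset. The expected number of hits is $T(b-a/\delta)$.

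Resets cut the coordinate histories into at most $aT+d$ *epochs*. Hits and resets together cut them into at most $(a+b)T+d$ *runs*. Within a run, $u_j^k$ increases by one per round.

Call a hit *weak* if $|u_j^k|<\gamma\delta$. A run has at most $2\gamma\delta+1$ rounds in this range, and each is sampled with conditional probability $1/\delta$. The expected number of weak hits is thus at most $(2\gamma+1/\delta)((a+b)T+d)$.

Call a hit *late* if it ends a run longer than $\gamma\delta\Lambda/2$. The runs have total length $dT$, so there are at most $2bT/(\gamma\Lambda)$ late hits.

Call a hit *large* if it is the last of $m$ consecutive hits in one epoch, none late and the first not weak. At most $m-1$ hits per epoch have too few predecessors. Each weak hit excludes at most one further hit, and each late hit excludes at most $m$. For large $\delta$, the expected number of large hits is therefore at least

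$$aT\Big(\epsilon-\frac1\delta-(m+1)\big(2\gamma+\tfrac1\delta\big)-\frac{2m^2}{\gamma\Lambda}\Big)-md\ \ge\ \frac{\epsilon aT}2-md.$$

Along such a sequence of hits, $|u_j|$ starts at $\gamma\delta$ or more. From one hit to the next, it becomes at least $\Lambda|u_j|-\gamma\delta\Lambda/2\ge\Lambda|u_j|/2$. A large hit thus leaves an error of modulus at least $\gamma\delta(\Lambda/2)^m$. The total squared input is $dT$, and $a/d\ge1/(m\delta)$. Letting $T\to\infty$ gives
$$\Gamma\ge\frac{\epsilon\gamma^2}{2m}\,\delta\,(\Lambda/2)^{2m}.\qquad∎$$

### A.6 Proof of Theorem 6

Each block has size at most $2d/\tau$, and $b\ge K/3$. Section A.4 therefore applies with $\delta=6\rho/\tau$. Put $q=\tau\delta=6\rho$ and $G=\tau^2\delta^3=216\rho^3/\tau$. The gain is at most $16G$.

Choose $c$ so that $\mu\eta\le1/(2q)$ and $\eta L(\tau+\sqrt{G/n})\le1/110$. Use either family of weights from A.1. For nonnegative sequences with $X_{-1}=0$ and $\alpha\in[\mu\eta,1]$,

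$$X_k\le(1-\alpha)X_{k-1}+Y_k\quad\Longrightarrow\quad\langle X\rangle\le\frac2\alpha\langle Y\rangle,\tag{10}$$

because $(1-\alpha)w_k\le(1-\alpha/2)w_{k-1}$. Replacing $Y_k$ by $Y_{k-1}$, with $Y_{-1}=0$, costs at most another factor of two.

Take $v^k=\eta g_i^k$ on node $i$, and now average $U_k$ and $Z_k$ over nodes. Young's inequality with parameter $1/(2q)$ and (8) give

$$U_k\le\Big(1-\frac1{2q}\Big)U_{k-1}+\eta^2\big(3q(2LF_k+D)+\sigma^2\big).$$

With $N=D+\sigma^2/q$, inequalities (8) and (10) yield

$$\langle U\rangle\le12\eta^2q^2(2L\langle F\rangle+N),\qquad\langle Z\rangle\le4\delta\langle U\rangle.$$

Given all $u_i^k$, the vector $\bar e^{k+1}$ has mean $(1-1/\tau)(\bar e^k+\eta\bar g^k)$. Independence and (9) bound its variance. Young's inequality with parameter $1/\tau$ then gives

$$Q_{k+1}\le\Big(1-\frac1\tau\Big)Q_k+\eta^2\Big(4\tau LF_k+\frac{\sigma^2}n\Big)+\frac2{\tau n}(\delta U_k+Z_k).$$

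By (10), $G=\delta q^2$ and $\tau\sigma^2\le GN$,

$$\langle Q\rangle\le\eta^2\Big(16\tau^2+\frac{960G}n\Big)L\langle F\rangle+\frac{484\eta^2GN}n.$$

The stepsize condition makes the coefficient of $\langle F\rangle$ in $3L\langle Q\rangle$ at most $1/4$. Substitute into (5). Finally, $W=T$ for uniform weights and $W\ge e^{\mu\eta T/2}$ for exponential weights. ∎

### A.7 Proof of Theorem 7

For a nonnegative array indexed by rounds, nodes and coordinates, define
$$\operatorname{avg}[Y]=\limsup_{T\to\infty}\frac1{Tnd}\sum_{k<T}\sum_{i,j}\mathrm EY_{ij}^k.$$
This operation is subadditive, is invariant under time shifts, and satisfies Cauchy–Schwarz. We suppress the indices $i,j$.

Let $\chi^k$ indicate that the transmitted entry is nonzero, so $\operatorname{avg}[\chi]\le1/\rho$. Put $p=1/\tau$, $\nu^k=\mathcal C(u^k)-pu^k$ and $V=\operatorname{avg}[\nu^2]$. Let $\ell=\lfloor\rho/16\rfloor$, so that $\ell\ge\rho/32$ and $(\ell+1)/\rho\le1/8$.

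**Unsent entries force variance.** Conditionally on the past, $\nu^k$ is centered and equals the constant $-pu^k$ when $\chi^k=0$. Hence $p\,\mathrm E[|u^k|(1-\chi^k)]\le\mathrm E[|\nu^k|\chi^k]$, and

$$\operatorname{avg}[|u|(1-\chi)]\le\tau\sqrt{V/\rho}.\tag{11}$$

**The gain.** Take one node and $v^k=\mathbf 1$. If an entry is unsent in rounds $k,\dots,k+\ell$, then $u^{k+\ell}-u^k=\ell$. Thus, in every case,

$$\ell\le\ell\sum_{t=k}^{k+\ell}\chi^t+|u^k|(1-\chi^k)+|u^{k+\ell}|(1-\chi^{k+\ell}).$$

Averaging and using (11) gives $7\ell/8\le2\tau\sqrt{V/\rho}$, so $V\ge c\rho^3/\tau^2$. The recursion is $e^{k+1}=(1-p)(e^k+1)-\nu^k$, and the $\nu^k$ are martingale differences. Therefore

$$\Gamma\ge\operatorname{avg}[e^2]\ge V\sum_{t\ge0}(1-p)^{2t}\ge\frac{\tau V}2\ge\frac{c\rho^3}{2\tau}.$$

**The optimization problem.** Let $\zeta=\sqrt{D/d}$ and $f_i(x)=\frac L2\|x\pm\zeta\mathbf 1/L\|^2$, with each sign on half of the nodes. Add independent $\mathcal N(0,\sigma^2I/d)$ noise $\xi_i^k$ to the gradients. The assumptions hold with $\mu=L$, and $f(x)-f^\star=\frac L2\|x\|^2$. Put $X^2=\operatorname{avg}[x^2]$. The quantity to be bounded is $LdX^2/2$.

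If an entry is unsent in rounds $k,\dots,k+\ell$, then

$$u^{k+\ell}-u^k=\eta S+\eta L\sum_{t=k+1}^{k+\ell}x^t,\qquad S=\pm\ell\zeta+\sum_{t=k+1}^{k+\ell}\xi^t.$$

Set $z=\ell\zeta+\frac12\sqrt{\ell\sigma^2/d}$. Unconditionally, $\Pr(|S|\ge z)\ge1/4$. In every case,

$$\eta z\,1_{\{|S|\ge z\}}\le\eta z\sum_{t=k}^{k+\ell}\chi^t+|u^k|(1-\chi^k)+|u^{k+\ell}|(1-\chi^{k+\ell})+\eta L\sum_{t=k+1}^{k+\ell}|x^t|.$$

Averaging gives

$$\eta z/8\le2\tau\sqrt{V/\rho}+\eta L\ell X.\tag{12}$$

**The variance persists in the iterates.** With $\beta=\eta L$, the node averages satisfy

$$\bar u^k=\bar e^k+\beta x^k+\eta\bar\xi^k,\qquad x^{k+1}=x^k-p\bar u^k-\bar\nu^k,\qquad\bar e^{k+1}=(1-p)\bar u^k-\bar\nu^k.$$

This is a linear system driven by orthogonal martingale differences. Let $h_t$ be the coefficient of $-\bar\nu^k$ in $x^{k+1+t}$, and put $y_t=\sum_{s\le t}h_s$, with $y_{-1}=0$. The corresponding coefficient in $\bar u^{k+1+t}$ is $h_t+\beta y_t$. Thus
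$$h_0=1,\qquad h_{t+1}-h_t=-ph_t-p\beta y_t.$$
Multiply by $h_{t+1}+h_t=y_{t+1}-y_{t-1}$ and sum:

$$h_T^2+p\beta y_{T-1}y_T-1=-p\sum_{t<T}h_t(h_t+h_{t+1}).$$

If $\sum_th_t^2<\infty$, then $h_t\to0$, and the recursion gives $y_t\to0$. The identity then implies $1\le2p\sum_th_t^2$. Hence $\sum_th_t^2\ge\tau/2$ in all cases.

Orthogonality and independence across nodes now give $X^2\ge\tau V/(2n)$. By (12),
$$X\ge\frac{\eta z}{8\big(\sqrt{8n\tau/\rho}+\eta L\ell\big)}.$$
Since $z\ge\frac\rho{32}\sqrt{(D+\sigma^2/\rho)/d}$ and $\ell\le\rho$, the claim follows. ∎

### A.8 Proof of Theorem 8

Let $\omega$ be the input, $\Delta^k=\mathcal C(u^k)$ and $\mathcal H_k=(\Delta^0,\dots,\Delta^{k-1})$. The encoding assumption gives $I(\omega;\Delta^k\mid\mathcal H_k)\le B$ bits. For $k<T:=\lfloor d/(2B)\rfloor$, we therefore have $H(\omega\mid\mathcal H_k)\ge d/2$.

Fix such a $k$, and define $Y_j=\omega_j-\mathrm E[\omega_j\mid\omega_1,\dots,\omega_{j-1},\mathcal H_k]$. The binary entropy function satisfies $h_2(t)\le2\sqrt{t(1-t)}$, so the variance of a random sign is at least its squared entropy. The chain rule and Jensen's inequality give $\mathrm E\langle Y,\omega\rangle\ge d/4$.

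We have $u^k=(k+1)\omega-\sum_{t<k}\Delta^t$ and $\mathrm E[Y\mid\mathcal H_k]=0$. Unbiasedness thus yields

$$\mathrm E\langle Y,\Delta^k\rangle=\mathrm E\langle Y,u^k\rangle\ge(k+1)d/4.$$

The $Y_j$ are martingale differences with conditional range of length at most two. Hoeffding's lemma gives $\mathrm E[e^{\langle\lambda,Y\rangle}\mid\mathcal H_k]\le e^{\|\lambda\|^2/2}$. As in Russo and Zou (2016), we apply the inequality $\mathrm E_Q\phi\le\mathrm{KL}(Q\|P)+\ln\mathrm E_Pe^\phi$. Take $P$ and $Q$ to be the laws of $\omega$ given $\mathcal H_k$ and $\mathcal H_{k+1}$, and take $\phi=\langle\mathrm E_QY,Y\rangle$. Averaging gives

$$\mathrm E\big\|\mathrm E[Y\mid\mathcal H_{k+1}]\big\|^2\le2B\ln2\le2B.$$

By Cauchy–Schwarz, $\mathrm E\|\Delta^k\|^2\ge(k+1)^2d^2/(32B)$. On the other hand, $\Delta^k=e^k+\omega-e^{k+1}$. Summing over $k<T$,

$$\frac{T^3d^2}{96B}\le\sum_{k<T}\mathrm E\|\Delta^k\|^2\le(6\Gamma+3)\,Td.$$

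This proves the claim once $d/B$ exceeds an absolute constant. ∎
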